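# Why Can Patches Replace Clean-Data Prediction? Sharp Limits on Learning Noise Below the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected diffusion model that fails to predict noise can be repaired by predicting clean data or by working on patches. Liang et al. (2026a) asked why these repairs are interchangeable. We give an answer for denoisers that end in a ReLU layer of width $K$, with an arbitrary backbone beneath it. Below the edge of stability, such networks obey two laws. First, from a zero readout, $T$ gradient steps learn at most $4T\log(K+2)$ dimensions of a Gaussian target, at any step size and under any rule for learning features. A matching convergence theorem then determines the training time up to a logarithm. It is the ambient dimension $d$ for fully connected noise prediction, the patch dimension for patchwise noise prediction, and the dimension of the data subspace for clean-data prediction. Second, at a fixed step size, no stable network predicts more than $O((K\log K)^{2/3})$ dimensions of noise, whatever its initialization and training time. The exponent $2/3$ is optimal, and so is the logarithm at small noise. A fully connected noise predictor therefore needs width about $d^{3/2}$, although width $O(d)$ suffices to represent the solution. The obstruction is underfitting, and both repairs remove it by reducing the number of Gaussian dimensions that one output head must emit.

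## 1. Introduction

Li & He (2025) embedded a planar distribution in a high-dimensional space and trained a ReLU network to denoise it. The network learned the distribution when it predicted clean data and failed when it predicted noise or velocity. Liang et al. (2026a) found a second remedy. They kept the noise target, replaced the fully connected network (FCN) by a patch-based model, and recovered the data. Why should a change of target and a change of architecture do the same job?

One account is capacity: a layer of width $K<d$ cannot carry $d$ dimensions of noise. This is rigorous (Zheng et al., 2025; Kang et al., 2026; Kim, 2026), but it says nothing about wide networks. Liang et al. (2026a) propose instead that both remedies lower an effective dimension and thereby prevent memorization. Their theorems concern scalar regression with two-layer networks and do not involve the prediction target. Moreover, their Figure 4(b) shows the FCN training slowly and stalling at a high *training* loss, which a generalization bound cannot explain.

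We prove that stability forces both slow training and a plateau whenever the last hidden layer is a ReLU layer. Let $\bar h_t$ be its activation vector at step $t$, and let $y$ be the target. Gradient descent (GD) updates the readout by

$$\bar V_{t+1}=\bar V_t(I-\eta H_t)+\eta\,\mathbb E[y\,\bar h_t^\top],\qquad H_t=\mathbb E[\bar h_t\bar h_t^\top].\tag{1}$$

Stability caps $\|H_t\|$ at $2/\eta$. Signed features can respect this cap while correlating strongly with every coordinate of the noise. Nonnegative features cannot. Each needs a positive mean to correlate with a Gaussian, and the squared means of all units feeding an output accumulate in one eigenvalue of $H_t$.

**The speed limit.** No backbone can make (1) learn more than $O(\log K)$ Gaussian dimensions per step (Theorem 3.3). The resulting bound on training time survives minibatches and momentum (Theorem 3.4). GD on a two-layer network matches it up to the logarithm (Theorem 4.1), which gives Table 1.

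*Table 1.* Optimal number of stable GD steps from a zero readout, up to a factor $O(\log K)$, in the setting of Corollary 4.2.

| | One head for the image in $\mathbb R^d$ | A head for patches in $\mathbb R^m$ |
|---|---|---|
| Noise prediction | $d$ | $m$ |
| Clean-data prediction | dimension of the span of the images | dimension of the span of the patches |

**The plateau.** Waiting longer does not suffice at a fixed step size. A network of sharpness $\lambda$ removes at most $O((\lambda K\log K)^{2/3})$ of the $d$ units of noise energy (Theorem 5.1). An explicit two-layer network attains this order at small noise (Theorem 5.2). On the embedded-data problem, one step size independent of $d$ admits nearly Bayes-optimal stable networks under either remedy. At that step size, stable fully connected noise predictors of width $o(d^{3/2}/\log d)$ are asymptotically no better than the zero function (Corollary 5.3).

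## 2. Related Work

**Prediction targets.** Zheng et al. (2025) derive a loss floor from the output rank. Kang et al. (2026) and Kim (2026) derive one from an input bottleneck. These floors vanish at full rank, whereas ours persist for wide networks. Jin & Wang (2026) and Wang & Pehlevan (2025) analyze the dynamics of linear denoisers. Endo & Kobayashi (2027) bound the error by a deficit in directional gain, and leave open which architectures have such a deficit. We use their notion of gain and bound its total along training.

**Stability as a regularizer.** We work with the below-edge-of-stability condition (Cohen et al., 2021; Mulayoff et al., 2021; Qiao et al., 2024). Liang et al. (2025) show that rarely active neurons weaken it, and Liang et al. (2026a;b) show that small receptive fields restore generalization. Wu et al. (2025) prove that large steps keep a one-dimensional two-layer denoiser away from the empirical score. In our results the obstruction comes from dimension, holds at any depth, and is present even when the optimal denoiser is linear. Our construction borrows the idea of rare activation from Liang et al. (2025).

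**Uncentered activations.** It is classical that activations with nonzero mean create a large Hessian eigenvalue and slow down GD (LeCun et al., 1991; see also Karakida et al., 2019; Kühn & Rosenow, 2026). One might expect feature learning to remove this defect, for example by making the activations sparse. We show that for Gaussian targets it can gain only a logarithm in training time.

**Tools.** Lemma 3.2 applies the level-one inequality (Talagrand, 1996), through its entropy proof (cf. Impagliazzo et al., 2014). The convergence theorem uses the lazy limit of Chizat et al. (2019). The construction uses mutually unbiased bases (Wootters & Fields, 1989).

## 3. A Stable ReLU Head Learns Logarithmically Many Dimensions per Step

**Setup.** An example consists of a clean patch $x\in\mathbb R^m$, independent noise $\epsilon\sim\mathcal N(0,I_m)$, the corrupted patch $z=\alpha x+\sigma\epsilon$, and a context. The context may contain the rest of the image, the location, a label and a random noise level. An FCN has $m=d$. For a head shared across patches, the location is drawn uniformly. All random vectors have finite second moments.

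With $\phi(t)=\max\{t,0\}$, a denoiser with a *ReLU head* of width $K$ is

$$f=Vh+\beta,\qquad h=\phi(a-b)\in\mathbb R_+^K.\tag{2}$$

The vector $a$ is the output of the *backbone*. It is any function of the input and of parameters other than $(V,\beta,b)$. It may use attention, normalization and residual connections, at any depth. A two-layer network has $a=Wz$.

Let $v_k$ be the columns of $V$, and set $p_k=\mathbb P(h_k>0)$, $\bar h=(h,1)$ and $H=\mathbb E[\bar h\bar h^\top]$. We call $\bar V=(V,\beta)$ the *readout*. The loss is $\mathcal L=\frac12\mathbb E\|f-y\|^2$. Clean-data prediction has $y=x$. A *noise-type target* is $y=\epsilon+c$ with $c$ independent of $\epsilon$. This covers noise ($c=0$) and velocity ($c=-x$).

**Definition 3.1** (following Qiao et al., 2024)**.** The *sharpness* is the largest eigenvalue of the averaged per-example Hessian. Parameters are *below the edge of stability* (BEoS) if the sharpness is at most $2/\eta$.

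As usual, pre-activations are assumed nonzero almost surely. On a finite sample this matrix is the Hessian of the training loss. With fresh noise it is the large-sample limit of that Hessian. Its readout block is $I_m\otimes H$, and its diagonal entry for $b_k$ is $p_k\|v_k\|^2$. Hence sharpness at most $\lambda$ implies

$$\|H\|\le\lambda,\qquad p_k\|v_k\|^2\le\lambda\quad\text{for all }k.\tag{3}$$

Our lower bounds use no other consequence of stability.

### 3.1. Nonnegative Features Correlate Weakly with a Gaussian

**Lemma 3.2.** *Let $\xi\sim\mathcal N(0,I_r)$ and $h\in\mathbb R_+^K$ have any joint law with $\|H\|\le\lambda$. Then*
$$\big\|\mathbb E[\xi\bar h^\top]\big\|_F^2\le2\lambda\log(K+2).$$

The bound does not depend on $r$. For the signed features $h=\sqrt\lambda\,\xi$, the left side would be $\lambda r$.

### 3.2. The Speed Limit

We initialize the readout at zero, as is common for diffusion models.

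**Theorem 3.3** (Speed limit)**.** *Let $y$ be a centered Gaussian whose covariance has nonzero eigenvalues $s_1,\dots,s_r$ and orthonormal eigenvectors $e_1,\dots,e_r$. Let $h_0,\dots,h_T$ be any nonnegative features with $\|H_t\|\le2/\eta$, and run (1) from $\bar V_0=0$. Then the gains $g_i=\mathbb E[\langle f_T,e_i\rangle\langle y,e_i\rangle]/s_i$ satisfy*

$$\sum_{i=1}^r|g_i|\le4T\log(K+2),\qquad \mathbb E\|f_T-y\|^2\ge\sum_{i=1}^rs_i(1-g_i)^2.\tag{4}$$

*In particular, if the $s_i$ are equal, then*

$$\frac{\mathbb E\|f_T-y\|^2}{\mathbb E\|y\|^2}\ge\Big(1-\frac{4T\log(K+2)}{r}\Big)_+^2.\tag{5}$$

The features may be learned by GD, trained by another optimizer, or supplied by an oracle. The step size cancels from the bound, so tuning it does not help. For noise prediction $r=m$, and the data distribution is arbitrary. It may be the empirical distribution of a training set, in which case (5) bounds the training loss.

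The next result allows minibatches, momentum, velocity targets, and sharpness above the edge by any constant factor. Write $\widehat{\mathbb E}_t$ for the average over the batch at step $t$, and $\widehat H_t=\widehat{\mathbb E}_t[\bar h_t\bar h_t^\top]$.

**Theorem 3.4** (Minibatches and momentum)**.** *Let $y$ be a noise-type target, $\gamma\in[0,1)$ and $A\ge1$. Starting from $\bar V_{-1}=\bar V_0=0$, let*
$$\bar V_{t+1}=\bar V_t-\eta\,\widehat{\mathbb E}_t[(f_t-y)\bar h_t^\top]+\gamma(\bar V_t-\bar V_{t-1}).$$
*Consider any run with $\eta\|\widehat H_t\|\le A$ for $t<T$ and $\eta\|H_T\|\le A$. Suppose the averages over $t<T$ of $\widehat{\mathbb E}_t\|y\|^2$ and $\widehat{\mathbb E}_t\|f_t-y\|^2$ are at most $Am$. Then, on a fresh example,*

$$\mathbb E\|f_T-y\|^2\ge m\left(1-\sqrt{\frac{6A^3\,T\log(K+2)}{(1-\gamma)^3\,m}}\right)_+^2.$$

The proofs are in Appendix A.

## 4. Patches and Clean-Data Prediction Shorten Training for the Same Reason

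Fix $\alpha,\sigma>0$. To compare targets, we convert each output to a noise estimate. This is $\hat\epsilon=f$ for noise prediction and $\hat\epsilon=(z-\alpha f)/\sigma$ for clean-data prediction. Define

$$\mathcal E=\frac1m\mathbb E\|\hat\epsilon-\epsilon\|^2,\qquad S=\frac{\mathbb E\|z\|^2}{m\sigma^2}.$$

Thus $S$ is one plus the signal-to-noise ratio. For a matrix $Q$, let $\mathcal E(Q)$ be the error of the linear denoiser $\hat\epsilon=(I-Q)z/\sigma$.

Take a two-layer network of even width $K\ge2m$. Let $O\in\mathbb R^{(K/2)\times m}$ have orthonormal columns and nonzero rows. Initialize $W$ by stacking $\rho O$ on $-\rho O$, and set all other parameters to zero. This initialization does not use the data subspace.

**Theorem 4.1** (Convergence)**.** *Train all parameters of this network by GD with $\eta=1/(\rho^2\mathbb E\|z\|^2)$, and fix $T\ge1$. For all large $\rho$, the iterates up to time $T$ are BEoS. For every $Q$, the error at time $T$ satisfies*

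$$\limsup_{\rho\to\infty}\mathcal E\le\mathcal E(Q)+\frac{2S}{T}\times\begin{cases}\|I-Q\|_F^2&\text{for noise prediction,}\\ \|Q\|_F^2&\text{for clean-data prediction.}\end{cases}$$

If $Q$ projects onto the span of the clean patches, the two factors are the codimension and the dimension of that span. The speed limit shows that no backbone can do much better.

**Corollary 4.2** (Optimal training time)**.** *Let $x$ be a centered isotropic Gaussian on a subspace of dimension $1\le d_0\le m/8$. Let $S=2$, and let $K\ge2m$ be even. Let $T^\star$ be the least number of GD steps that reaches $\mathcal E\le1/4$, over all backbones, step sizes and BEoS runs from a zero readout. Then*

$$\frac{r}{8\log(K+2)}\le T^\star\le33\,r,\qquad r=\begin{cases}m&\text{for noise prediction,}\\ d_0&\text{for clean-data prediction.}\end{cases}$$

Gaussianity of the data is used only in the lower bound for clean-data prediction. Applying the corollary to whole images and to patches gives Table 1. Both design choices act through the single number $r$. Using them together reduces $r$ to the dimension of the patch cloud, which addresses the question of Liang et al. (2026a) on how the two interact.

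The logarithm in the speed limit is necessary.

**Proposition 4.3.** *Let the data lie in a subspace of dimension at most $m/8$, with $m$ large. There are fixed ReLU features of width $K\asymp m^{3/2}$ for which (1), with $y=\epsilon$ and $\eta=1/\|H\|$, reaches $\mathcal E\le1/4$ from zero in $O(m/\log K)$ steps.*

The proofs are in Appendices B and D.4.

## 5. At a Fixed Step Size, Width $K$ Carries About $K^{2/3}$ Dimensions of Noise

We now drop all assumptions on initialization and training time and ask which losses occur in the BEoS set. The output bias has curvature one, so the sharpness is always at least one. When $\lambda\ge\sqrt K$, the rank bound $2\mathcal L\ge m-K$ for noise prediction already gives the order below. We therefore assume

$$1\le\lambda\le\sqrt K,\qquad\text{and write}\quad\ell=\log(eK/\lambda^2).$$

### 5.1. Stability Imposes a Floor on the Training Loss

**Theorem 5.1** (Two-thirds law)**.** *For a noise-type target, every network (2) with sharpness at most $\lambda$ satisfies*

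$$2\mathcal L\ge m-61\,(\lambda K\ell)^{2/3}.\tag{6}$$

*The bound also holds on finite samples. Let $y_i=\epsilon_i+c_i$, where the $\epsilon_i$ are i.i.d. $\mathcal N(0,I_m)$ and independent of $(c_1,\dots,c_n)$. Suppose $n\ge\max\{2,4Km\log n\}$. With probability at least $1-3e^{-n/(4m)}$, the empirical loss satisfies (6) simultaneously for all backbones and all parameters of empirical sharpness at most $\lambda$.*

The exponent can be guessed as follows. Suppose about $s$ units fire on each input, with activation $a_0$ and outgoing norm $v_0$. Then (3) gives $a_0^2s^2/K\lesssim\lambda$ and $v_0^2s/K\lesssim\lambda$. Reproducing $s$ noise dimensions requires $a_0v_0\approx1$, so $s^3\lesssim\lambda^2K^2$. Rarer activation relaxes stability, but a code with fewer active units describes less of a Gaussian vector. Appendix C proves this trade-off for arbitrary activations.

### 5.2. A Two-Layer Network Attains the Floor

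**Theorem 5.2** (Optimality)**.** *For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ with the following property. Let $x$ lie in a $d_0$-dimensional subspace, with $\mathbb E[xx^\top]\preceq I$, and fix $\alpha,\sigma\in(0,1]$. Suppose $m-d_0\ge C_\delta$ and $C_\delta\le\lambda\le\sqrt K$. Then some two-layer noise predictor of width $K$ has sharpness at most $\lambda$ and*

$$2\mathcal L\le m-\min\left\{(1-\delta)(m-d_0),\ c_\delta\Big(\frac{\lambda K\ell}{\sqrt{1+\sigma^2\ell}}\Big)^{2/3}\right\}.$$

The proof is in Appendix D. For $d_0\le m/2$ and $\sigma^2\le1/\ell$, the largest fraction of noise energy that a stable network can remove is therefore of exact order

$$\min\{1,\ m^\star/m\},\qquad m^\star=(\lambda K\ell)^{2/3}.$$

At larger noise the two bounds differ by at most $O(\ell^{1/3})$. Performance thus degrades gradually once the patch dimension passes $m^\star$. This agrees qualitatively with the patch-size ablation of Liang et al. (2026a).

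### 5.3. One Step Size, Three Outcomes

Fix a latent vector $x_0\in\mathbb R^{d_0}$ with $\mathbb E[x_0x_0^\top]\preceq I$, such as a point on a spiral. Let $x=Px_0\in\mathbb R^d$ with $P^\top P=I$, and split the coordinates into disjoint patches of size $m$. A *local unit* reads from and writes to one patch. In all three cases below, the loss is summed over the $d$ coordinates.

**Corollary 5.3.** *Fix $\alpha,\sigma\in(0,1]$ and $\delta>0$. There are $K_0$ and $\lambda_0$, independent of $d$, $m$ and $P$, such that:*

1. *Some clean-data FCN of width $K_0$ and sharpness at most $\lambda_0$ has $\mathbb E\|\hat\epsilon-\epsilon\|^2$ within $\delta$ of the Bayes risk. The Bayes risk is at most $d_0$.*
2. *Some two-layer noise predictor with $2d$ local units and $K_0$ fully connected units computes the same $\hat\epsilon$, with sharpness at most $\lambda_0\sqrt m$.*
3. *For fixed $m$ and $d\to\infty$, every noise predictor with a fully connected ReLU head of width $o(d^{3/2}/\log d)$ and sharpness at most $\lambda_0\sqrt m$ has $\mathbb E\|\hat\epsilon-\epsilon\|^2\ge(1-o(1))d$.*

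The proof is in Appendix E. The network in part 2 is an FCN with most weights fixed at zero. By part 3, it becomes unstable when those weights are made trainable, although its function is unchanged.

## 6. Discussion

Liang et al. (2026a) suggested that one effective dimension underlies both remedies. For ReLU heads our results confirm this, and identify it as the dimension of what a single head emits. They revise the proposed mechanism in two ways. The failure already occurs on the training loss, so it does not require memorization. Also, the locality that matters here is that of the output. A convolutional backbone followed by a fully connected ReLU head obeys both lower bounds with $m=d$.

Nonnegativity is essential. With $x=0$ and signed features $h=z/\sigma$, one stable step learns the noise exactly. The lower bounds cover ReLU multilayer perceptrons of any depth. They do not cover a linear readout from a signed residual stream, such as the model in Section 3 of Liang et al. (2026a), or a readout trained by Adam. They take stability as a hypothesis, as earlier BEoS results do.

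Our positive results concern a fixed noise level, and all results concern denoising error rather than sample quality. They are scaling laws, and their constants are too large to predict the outcome of an experiment in dimension 256. The corresponding laws for adaptive optimizers remain open.

## A. Proofs for Section 3

*Proof of Lemma 3.2.* Let $\mu_k=\mathbb E\bar h_k$ for $k\le K+1$. Coordinates with $\mu_k=0$ contribute nothing. For any other $k$, let $\mathbb E_k$ denote expectation under the density $\bar h_k/\mu_k$, and put $w=\mathbb E_k\xi$. Jensen's inequality gives

$$\|w\|^2-\mathbb E_k\log\frac{\bar h_k}{\mu_k}\le\log\mathbb E_k\Big[e^{\langle w,\xi\rangle}\frac{\mu_k}{\bar h_k}\Big]\le\log\mathbb Ee^{\langle w,\xi\rangle}=\frac{\|w\|^2}2.$$

A second application gives $\mathbb E_k\log(\bar h_k/\mu_k)\le\log(\mathbb E\bar h_k^2/\mu_k^2)\le\log(\lambda/\mu_k^2)$. With $\pi_k=\mu_k^2/\lambda$, we obtain

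$$\|\mathbb E[\xi\bar h_k]\|^2=\mu_k^2\|w\|^2\le2\lambda\,\pi_k\log(1/\pi_k).$$

Since $H\succeq\mu\mu^\top$, we have $\sum_k\pi_k\le1$. Appending the missing mass gives a distribution on $K+2$ points, whose entropy is at most $\log(K+2)$. Summing over $k$ proves the lemma. □

*Proof of Theorem 3.3.* Let $Z$ have rows $e_i^\top/\sqrt{s_i}$, so that $Zy\sim\mathcal N(0,I_r)$. Put $U_t=Z\bar V_t$ and $M_t=\mathbb E[Zy\,\bar h_t^\top]$. By (1) and Lemma 3.2,

$$U_{t+1}=U_t(I-\eta H_t)+\eta M_t,\qquad\|M_t\|_F\le D:=\sqrt{4\log(K+2)/\eta}.$$

As $\|I-\eta H_t\|\le1$, induction gives $\|U_T\|_F\le\eta TD$. The gain $g_i$ is the inner product of the $i$-th rows of $U_T$ and $M_T$. Therefore

$$\sum_i|g_i|\le\|U_T\|_F\|M_T\|_F\le\eta TD^2=4T\log(K+2).$$

Next, $\mathbb E[\langle y-f_T,e_i\rangle\langle y,e_i\rangle]=s_i(1-g_i)$. By Cauchy–Schwarz, $\mathbb E\langle y-f_T,e_i\rangle^2\ge s_i(1-g_i)^2$. This proves (4), and (5) follows by convexity. □

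*Proof of Theorem 3.4.* Let $G_t=\widehat{\mathbb E}_t[(f_t-y)\bar h_t^\top]$, $\Delta_t=\bar V_t-\bar V_{t-1}$ and $\eta'=\eta/(1-\gamma)$. The auxiliary sequence $U_t=\bar V_t+\frac\gamma{1-\gamma}\Delta_t$ (Ghadimi et al., 2015) satisfies $U_{t+1}=U_t-\eta'G_t$. Hence

$$\|U_{t+1}\|_F^2-\|U_t\|_F^2=-2\eta'\langle\bar V_t,G_t\rangle-\frac{2\eta'\gamma}{1-\gamma}\langle\Delta_t,G_t\rangle+\eta'^2\|G_t\|_F^2.$$

We use three estimates.

- $-\langle\bar V_t,G_t\rangle=\widehat{\mathbb E}_t\langle f_t,y-f_t\rangle\le\frac14\widehat{\mathbb E}_t\|y\|^2$.
- Since $\Delta_{t+1}=-\eta\sum_{j\le t}\gamma^{t-j}G_j$, Young's convolution inequality gives $\sum_{t<T}\|\Delta_t\|_F^2\le\eta'^2\sum_{t<T}\|G_t\|_F^2$.
- Cauchy–Schwarz on each row gives $\|G_t\|_F^2\le\|\widehat H_t\|\,\widehat{\mathbb E}_t\|f_t-y\|^2$. Thus $\sum_{t<T}\|G_t\|_F^2\le A^2Tm/\eta$.

Summing the increments, we find for every $t\le T$ that

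$$\|U_t\|_F^2\le\frac{\eta'ATm}2+\frac{1+\gamma}{1-\gamma}\cdot\frac{\eta'^2A^2Tm}{\eta}\le\frac{3A^2\eta Tm}{(1-\gamma)^3}.$$

The same bound holds for $\bar V_T$, because $\bar V_t=(1-\gamma)U_t+\gamma\bar V_{t-1}$. Lemma 3.2 now gives

$$\mathbb E\langle f_T,\epsilon\rangle\le\|\bar V_T\|_F\sqrt{2A\log(K+2)/\eta}\le\sqrt{\frac{6A^3Tm\log(K+2)}{(1-\gamma)^3}}.$$

The claim follows from $\sqrt{m\,\mathbb E\|f_T-y\|^2}\ge\mathbb E\langle y-f_T,\epsilon\rangle=m-\mathbb E\langle f_T,\epsilon\rangle$. □

## B. Proofs of Theorem 4.1 and Corollary 4.2

We recall a standard fact. If $L$ is convex with a $(1/\eta)$-Lipschitz gradient, then GD decreases $L$, and $2\eta(L(V_{t+1})-L(V^*))\le\|V_t-V^*\|_F^2-\|V_{t+1}-V^*\|_F^2$ for every $V^*$. Summing from $V_0=0$ gives

$$2L(V_T)\le2L(V^*)+\frac{\|V^*\|_F^2}{\eta T}.\tag{7}$$

*Proof of Theorem 4.1.* Order the parameters as $\theta=(W,b,V,\beta)$. Set $\theta'=D\theta$ with $D=\mathrm{diag}(\rho^{-1},\rho^{-1},\rho,1)$, and let $\eta_0=1/\mathbb E\|z\|^2$. By homogeneity, $\theta$ and $\theta'$ compute the same function. The initial point $\theta_0'$ does not depend on $\rho$, and

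$$\theta'_{t+1}=\theta'_t-\eta_0\,\mathrm{diag}(\rho^{-4},\rho^{-4},1,\rho^{-2})\,\nabla\mathcal L(\theta'_t).$$

The gradient is locally bounded and $\nabla_V\mathcal L$ is continuous. By induction on $t\le T$, the iterates converge as $\rho\to\infty$ to those of GD on $V$ alone, with step $\eta_0$ and features $h=(\phi(Oz),\phi(-Oz))$. For large $\rho$ the rows of $W$ stay nonzero. Since $z$ has a density, the pre-activations are nonzero almost surely.

These features satisfy $\|h\|=\|z\|$, so $\eta_0\|\mathbb Ehh^\top\|\le1$. The averaged Hessian $\mathcal H$ is locally bounded, and $\eta\mathcal H(\theta)=\eta D\mathcal H(\theta')D$. The $V$ block of this matrix tends to $\eta_0I\otimes\mathbb Ehh^\top$, and all other blocks tend to zero. The iterates are therefore BEoS for large $\rho$.

For any matrix $R$, the readout $V^*=(RO^\top,-RO^\top)$ computes $Rz$ and has $\|V^*\|_F^2=2\|R\|_F^2$. By (7), the limiting iterate satisfies

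$$\mathbb E\|f_T-y\|^2\le\mathbb E\|Rz-y\|^2+\frac{2\|R\|_F^2\,\mathbb E\|z\|^2}{T}.$$

For noise prediction, take $R=(I-Q)/\sigma$ and divide by $m$. For clean-data prediction, take $R=Q/\alpha$ and use $\hat\epsilon-\epsilon=(\alpha/\sigma)(x-f)$. □

*Proof of Corollary 4.2.* Let $Q$ project onto the data subspace. Then $\mathcal E(Q)=d_0/m\le1/8$. At $T=33r$, Theorem 4.1 gives $\limsup\mathcal E\le1/8+4/33<1/4$.

For the lower bound, $S=2$ means $\alpha^2\mathbb E\|x\|^2=m\sigma^2$. Thus $\mathcal E=\mathbb E\|f-y\|^2/\mathbb E\|y\|^2$ for both targets. By (5), $\mathcal E\le1/4$ requires $4T\log(K+2)\ge r/2$. □

## C. Proof of Theorem 5.1

We use Gaussian concentration in the following form (Boucheron et al., 2013, Sections 2.5 and 5.4). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$. The expected maximum of $N$ such functions exceeds their largest mean by at most $\sqrt{2\log N}$.

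**Lemma C.1.** *In a Euclidean space, let $\mathcal U$ be a subspace and $\mathcal C$ a compact convex set containing $0$. Define*
$$G(\Xi)=\|\Xi\|^2-\mathrm{dist}(\Xi,\mathcal U+\mathcal C)^2.$$
*Then $\sqrt G$ is 1-Lipschitz. For standard Gaussian $\Xi$, we have $\mathbb EG\le\dim\mathcal U+2w$, where $w=\mathbb E\max_{F\in\mathcal C}\langle F,\Xi\rangle$.*

*Proof.* Let $\Pi$ be the projection onto the closed convex set $\mathcal U+\mathcal C$. Then $G$ is continuously differentiable with $\nabla G=2\Pi\Xi$. Since the set contains $0$,
$$G=\|\Pi\Xi\|^2+2\langle\Xi-\Pi\Xi,\Pi\Xi\rangle\ge\|\Pi\Xi\|^2.$$
So $\sqrt{G+t}$ has gradient norm at most one for every $t>0$. Letting $t\to0$ proves the first claim.

Next, let $P$ project onto $\mathcal U$. Expanding the squared distance gives
$$G\le\|P\Xi\|^2+2\max_{F\in\mathcal C}\langle F,(I-P)\Xi\rangle.$$
The vector $P\Xi$ is centered and independent of $(I-P)\Xi$. By Jensen's inequality, the expected maximum is at most $w$. □

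We prove the finite-sample statement for all $V$, $\beta$ and $h_1,\dots,h_n\in\mathbb R_+^K$ that satisfy the weaker conditions

$$\Big\|\frac1n\sum_ih_ih_i^\top\Big\|\le2\lambda,\qquad p_k\|v_k\|^2\le2\lambda.\tag{8}$$

Here $p_k$ is the empirical activation frequency. This also proves the population statement. Indeed, for a fixed network satisfying (3), the law of large numbers gives (8) with probability tending to one, and the empirical loss converges to $\mathcal L$.

Condition on $c_1,\dots,c_n$. Let $\Xi$ and $F$ be the $n\times m$ matrices with rows $\epsilon_i^\top$ and $(f_i-c_i)^\top$. Then $2n\mathcal L=\|\Xi-F\|_F^2$. The assumption on $n$ implies $n\ge\max\{9,2Km\}$.

**Step 1: The sparsity level.** Put

$$X=(\lambda K\ell)^{2/3},\qquad s_0=X/\ell,\qquad\nu=\lceil s_0n/K\rceil,\qquad s=K\nu/n.$$

Since $1\le\ell\le K$ and $1\le\lambda^2\le K$, we have $1\le s_0\le K$. Hence $m\le\nu\le n$ and $s_0\le s\le2s_0$. Also $K/s_0=(K\ell/\lambda^2)^{1/3}$, so

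$$\log(en/\nu)\le1+\tfrac13(\ell-1)+\tfrac13\log\ell\le\ell.$$

Thus $[n]$ has at most $(en/\nu)^\nu\le e^{\nu\ell}$ subsets of size at most $\nu$.

For each unit $k$, let $I_k\subset[n]$ index its $\nu$ largest activations. Write its activation vector in $\mathbb R^n$ as $h^{k,+}+h^{k,-}$, where $h^{k,+}$ is the restriction to $I_k$.

**Step 2: The small activations lie in a small convex set.** Let $\mu_k$ be the mean activation of unit $k$. By (8), $\sum_k\mu_k^2\le2\lambda$. If $h^{k,-}\ne0$, then $p_k>\nu/n=s/K$, and so $\|v_k\|^2\le2\lambda K/s$. Therefore

$$\sum_{k:\,h^{k,-}\ne0}\mu_k\|v_k\|\le R:=\frac{2\lambda K}{\sqrt s}.$$

For such $k$, the entries of $h^{k,-}/(n\mu_k)$ lie in $[0,1/\nu]$ and sum to at most one. This vector is thus a convex combination of vectors $\mathbf 1_I/\nu$ with $|I|\le\nu$. It follows that

$$\sum_kh^{k,-}v_k^\top\in\mathcal C:=nR\cdot\mathrm{conv}\big\{\nu^{-1}\mathbf 1_Iu^\top:\ |I|\le\nu,\ \|u\|\le1\big\}.$$

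Each function $\|\nu^{-1}\sum_{i\in I}\epsilon_i\|$ is $\nu^{-1/2}$-Lipschitz in $\Xi$, with mean at most $\sqrt{m/\nu}\le1$. Since $R\sqrt\ell\le2X$, the Gaussian width of $\mathcal C$ satisfies

$$w\le nR(1+\sqrt{2\ell})\le6nX.$$

**Step 3: The large activations lie near one of few subspaces.** We may set $v_k=0$ for units that never fire. Then $\|v_k\|\le\sqrt{2\lambda n}$ for all $k$. Fix a net of this ball with precision $1/(K\sqrt{2\lambda n})$ and size at most $(1+4\lambda nK)^m\le n^{4m}$. Let $\hat v_k$ be a nearest net point. By (8), $\|h^{k,+}\|\le\sqrt{2\lambda n}$, so

$$\Big\|\sum_kh^{k,+}(v_k-\hat v_k)^\top\Big\|_F\le1.$$

Let $\mathcal U$ be spanned by the matrices $\mathbf 1_{\{i\}}\hat v_k^\top$ with $i\in I_k$, the matrices with identical rows, and the matrix with rows $c_i^\top$. Then $\mathrm{dist}(F,\mathcal U+\mathcal C)\le1$ and $\dim\mathcal U\le ns+m+1\le2ns$.

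The subspace $\mathcal U$ is determined by the sets $I_k$ and the net points. It therefore belongs to a family, not depending on $\Xi$, whose cardinality has logarithm at most $K\nu\ell+4Km\log n\le2ns\ell$.

**Step 4: The union bound.** By Lemma C.1, with probability at least $1-e^{-n}$, every subspace in this family satisfies

$$G(\Xi)\le\Big(\sqrt{2ns+2w}+\sqrt{2(2ns\ell+n)}\Big)^2\le16ns\ell+4w\le56nX.$$

The bound $\mathbb P(\chi^2_D\le D-2\sqrt{Dt})\le e^{-t}$ (Laurent & Massart, 2000) gives $\|\Xi\|_F^2\ge n(m-1)$, except with probability $e^{-n/(4m)}$. Gaussian concentration gives $\|\Xi\|_F\le2n$, except with probability $e^{-n^2/2}$. On these three events, with $\Delta=\mathrm{dist}(\Xi,\mathcal U+\mathcal C)\le\|\Xi\|_F$,

$$2n\mathcal L\ge(\Delta-1)_+^2\ge\|\Xi\|_F^2-G(\Xi)-2\|\Xi\|_F\ge n(m-5-56X).$$

Since $X\ge1$, this proves (6). □

## D. Proofs of Theorem 5.2 and Proposition 4.3

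### D.1. A Sharpness Bound for Two-Layer Networks

Partition the hidden units into groups. Let $\dot f$ denote the derivative of $f$ along a parameter perturbation. For each group, let $\Lambda_V$ be the maximum of $\mathbb E\|\dot f\|^2$ over unit perturbations of its trainable outgoing weights. Define $\Lambda_W$ in the same way for its incoming weights and biases.

**Lemma D.1.** *Suppose $\mathbb E[zz^\top]\preceq2I$ and every group has $\Lambda_V,\Lambda_W>0$. The groups can be rescaled, without changing $f$, so that the sharpness is at most*
$$1+2\sum_{\rm groups}\sqrt{\Lambda_V\Lambda_W}+2\big\|\mathbb E[(f-y)(f-y)^\top]\big\|^{1/2}.$$

*Proof.* Multiplying a group's incoming parameters by $\rho$ and its outgoing weights by $1/\rho$ sends $(\Lambda_V,\Lambda_W)$ to $(\rho^2\Lambda_V,\rho^{-2}\Lambda_W)$. Choose $\rho$ to make them equal. The Hessian form at a unit perturbation is

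$$\mathbb E\|\dot f\|^2+2\sum_k\mathbb E\big[\langle f-y,\dot v_k\rangle\,\mathbf 1\{h_k>0\}\,(\dot w_k^\top z-\dot b_k)\big].$$

By the triangle and Cauchy–Schwarz inequalities, the first term is at most $1+\sum_{\rm groups}(\Lambda_V+\Lambda_W)$. For the second, apply Cauchy–Schwarz and

$$\mathbb E(\dot w_k^\top z-\dot b_k)^2\le4(\|\dot w_k\|^2+\dot b_k^2),\tag{9}$$

and note that $2\sum_k\|\dot v_k\|\,\|(\dot w_k,\dot b_k)\|\le1$. □

### D.2. Soft Thresholding in Unbiased Bases

Let $\Gamma(t)=t/\sqrt{1+\sigma^2t}$. This function is increasing, and $\Gamma(ct)\ge c\Gamma(t)$ for $c\in(0,1]$. For $t\ge1$ we have $1/\sqrt2\le\Gamma(t)\le t$. Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\delta$.

**Proposition D.2.** *Assume the conditions of Theorem 5.2 on $x,\alpha,\sigma$. Let $q$ be an odd prime with $r=2q\le m-d_0$, and let $1\le B\le\sqrt q$ be an integer. Some two-layer noise predictor with at most $2Br$ units has*
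$$2\mathcal L\le m-(1-\delta)r,\qquad\text{sharpness}\lesssim1+\frac{\sqrt r}{B\,\Gamma(\log(eB))}.$$

*Proof.* **The frame.** Choose an $r$-dimensional subspace orthogonal to the data, with projector $\Pi$, and identify it with $\mathbb C^q$. For $a\in[B]$ and $b\in[q]$, consider the vector with entries $q^{-1/2}e^{2\pi\mathrm i(aj^2+bj)/q}$, $j\in[q]$. For each $a$, these vectors and their multiples by $\mathrm i$ form a real orthonormal basis. Quadratic Gauss sums have modulus $\sqrt q$, so inner products between different bases are at most $q^{-1/2}$ in absolute value.

Call the resulting $N=Br$ vectors $u_1,\dots,u_N$, and let $G$ be their Gram matrix. Then $\sum_ku_ku_k^\top=B\Pi$, so $\|G\|=B$. The squared off-diagonal entries in each row of $G$ sum to $B-1$. For $j\ge2$, the entrywise power $G^{\circ j}$ therefore has absolute row sums at most $1+(B-1)q^{-(j-2)/2}$. Hence

$$\|G^{\circ j}\|\le B\quad(j\ge1),\qquad\|G^{\circ j}\|\le2\quad(j\ge3).\tag{10}$$

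Put $\zeta_k=u_k^\top z/\sigma=u_k^\top\epsilon$. If $g$ has orthonormal Hermite coefficients $g_j$, then $\mathbb E[g(\zeta_k)g(\zeta_l)]=\sum_jg_j^2G_{kl}^j$.

**Small $B$.** If $B<14/\delta$, use one basis, with units $\phi(\pm\zeta_k)$ and outgoing weights $\pm u_k$. Then $f=\Pi\epsilon$ and $2\mathcal L=m-r$. Each sign group has $\Lambda_V\le r$, and $\Lambda_W\le4$ by (9). Lemma D.1 gives sharpness $O(\sqrt r)$, as required. From now on, $B\ge14/\delta$.

**The network.** Let $\zeta\sim\mathcal N(0,1)$ and $p=\mathbb P(\zeta>\tau)$. Since $\mathbb P(\zeta>1)>1/7$, we can choose $\tau\ge1$ such that

$$Bp\tau^2=2/\delta.\tag{11}$$

The Gaussian density $\varphi$ satisfies $\tau p\le\varphi(\tau)\le2\tau p$, and $\mathbb P(\zeta>\tau+t)\le pe^{-\tau t}$ for $t\ge0$. These facts give $\tau^2\asymp\log(eB)$. With $\chi=\mathbf 1\{\zeta>\tau\}$, they also give

$$\mathbb E\phi(\zeta-\tau)\le\frac p\tau,\qquad\mathbb E\phi(\zeta-\tau)^2\le\frac{2p}{\tau^2},\qquad\mathbb E[\zeta\chi]\le2\tau p,\qquad\mathbb E[\zeta^2\chi]\le3\tau^2p.\tag{12}$$

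Define

$$f=\kappa\sum_{k=1}^Nu_k\,\psi(\zeta_k),\qquad\psi(t)=\phi(t-\tau)-\phi(-t-\tau),\qquad\kappa=\frac1{2pB}.$$

**The loss.** The function $\psi$ is odd, with first Hermite coefficient $\mathbb E\psi'=2p$ and $\mathbb E\psi^2\le4p/\tau^2$. Hence $f=\Pi\epsilon+e$, where $e$ contains only Hermite degrees $j\ge3$. For a unit vector $w$, we have $\sum_k\langle u_k,w\rangle^2\le B$. So (10) and (11) give

$$\mathbb E\langle e,w\rangle^2\le\kappa^2\cdot2B\cdot\frac{4p}{\tau^2}=\delta.$$

The vector $e$ lies in the range of $\Pi$ and is independent of $(I-\Pi)\epsilon$. Thus $2\mathcal L\le m-r+\delta r$, and the second-moment matrix of $f-\epsilon$ is at most $I$.

**Outgoing weights.** The two sign groups are symmetric, so consider the units $\phi(\zeta_k-\tau)$. Here $\Lambda_V$ is the norm of their second-moment matrix. By (10) and (12),

$$\Lambda_V\le\frac{Np^2+2Bp}{\tau^2}\lesssim\frac{Np^2}{\tau^2}.\tag{13}$$

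The last step uses $rp\ge2B^2p=4B/(\delta\tau^2)\gtrsim1$.

**Incoming parameters.** With $\chi_k=\mathbf 1\{\zeta_k>\tau\}$, we have $\dot f=\kappa\sum_ku_k\chi_k(\dot w_k^\top z-\dot b_k)$. Write $\Pi\dot w_k=t_k'u_k+\omega_k$ with $\omega_k\perp u_k$. Then

$$\dot w_k^\top z-\dot b_k=t_k+\sigma t_k'\zeta_k+\sigma\omega_k^\top\epsilon,\qquad t_k=\dot w_k^\top(I-\Pi)z-\dot b_k.$$

The $t_k$ are jointly independent of $\Pi\epsilon$. For a unit perturbation, each of $\mathbb E\sum t_k^2$, $\sum t_k'^2$ and $\sum\|\omega_k\|^2$ is at most 4.

For any square-integrable $g$ and fixed $t\in\mathbb R^N$, (10) gives

$$\mathbb E\Big\|\sum_kt_ku_kg(\zeta_k)\Big\|^2=\sum_{j\ge0}g_j^2\,t^\top G^{\circ(j+1)}t\le\big[B(g_0^2+g_1^2)+2\mathbb Eg^2\big]\|t\|^2.\tag{14}$$

By (11) and (12), the bracket is $\lesssim p$ for $g=\chi$ and $\lesssim\tau^2p$ for $g=\zeta\chi$. After conditioning on the $t_k$, this bounds the first two parts of $\dot f$.

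For the third part, $\omega_k^\top\epsilon$ is independent of $\zeta_k$. Let $g_j$ now be the Hermite coefficients of $\chi$. Wick's formula gives

$$\mathbb E\Big\|\sum_ku_k\chi_k\,\omega_k^\top\epsilon\Big\|^2=\sum_{j\ge0}g_j^2\sum_{k,l}\Big[G_{kl}^{j+1}\langle\omega_k,\omega_l\rangle+jG_{kl}^j\langle u_k,\omega_l\rangle\langle u_l,\omega_k\rangle\Big].$$

The first terms sum to $\lesssim p$, by (14) applied to each coordinate of the $\omega_k$. The second terms vanish for $k=l$. For each $j\ge1$, their sum over $k\ne l$ is at most

$$jq^{-j/2}\sum_{k,l}\langle u_k,\omega_l\rangle^2=jq^{-j/2}B\sum_l\|\omega_l\|^2\le2\sum_l\|\omega_l\|^2.$$

Since $\sum_jg_j^2=p$, they also contribute $\lesssim p$. Altogether, $\Lambda_W\lesssim\kappa^2p(1+\sigma^2\tau^2)$. Combining this with (11) and (13),

$$\Lambda_V\Lambda_W\lesssim\frac{rp(1+\sigma^2\tau^2)}{B\tau^2}\asymp\frac r{B^2\,\Gamma(\tau^2)^2}.$$

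Lemma D.1 completes the proof. □

### D.3. Choice of Parameters for Theorem 5.2

Let $Y=(\lambda K\Gamma(\ell))^{2/3}\ge\lambda^2/2$ and $u=K/\lambda^2\ge1$. Since $\ell=1+\log u\le4u^{1/4}$, we have $K/Y\ge(u/\ell^2)^{1/3}\ge u^{1/6}/3$.

Fix a small constant $c\le1/12$, and put $r_0=\min\{m-d_0,cY\}$. If $C_\delta$ is large in terms of $c$ and $\delta$, the prime number theorem gives an odd prime $q$ with $(1-\delta/2)r_0\le r=2q\le r_0$. Apply Proposition D.2 with accuracy $\delta/2$ and

$$B=\min\{\lfloor K/(2r)\rfloor,\ \lfloor\sqrt q\rfloor\}.$$

Note that $\lfloor K/(2r)\rfloor\ge K/(4r)\ge u^{1/6}\ge1$. The network has at most $K$ units and satisfies $2\mathcal L\le m-(1-\delta)r_0$, which is the claimed bound with $c_\delta=(1-\delta)c$.

It remains to bound the sharpness. If $B=\lfloor\sqrt q\rfloor$, the fraction in Proposition D.2 is at most 4. Otherwise $\log(eB)\ge\ell/6$, and the fraction is at most

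$$\frac{24\,r^{3/2}}{K\Gamma(\ell)}\le24c^{3/2}\lambda.$$

Choosing $c$ small and then $C_\delta$ large makes the sharpness at most $\lambda$. Units with $w_k=0$, $v_k=0$ and $b_k=1$ pad the width to $K$ without changing the sharpness. □

### D.4. Proof of Proposition 4.3

Use the features of Section D.2 with $\delta=1/32$, $B=\lfloor\sqrt q\rfloor$ and $(1-\delta)\frac78m\le r\le\frac78m$. Then $K=2N\asymp m^{3/2}$ and $\tau^2\asymp\log K$. The loss bound and (13) use only that the frame is orthogonal to the data.

The constructed readout $V^*$ has $\mathcal E\le1/5$ and $\|V^*\|_F^2=2N\kappa^2$. By (13),

$$\|V^*\|_F^2\,\|\mathbb Ehh^\top\|\lesssim r^2/\tau^2.$$

This product is unchanged when the features and readout are rescaled inversely. Rescale so that $\|\mathbb Ehh^\top\|=1$, which gives $\|H\|\le2$. By (7), $\mathcal E\le1/5+O(m/(T\log K))$. □

## E. Proof of Corollary 5.3

The posterior mean of $x$ is $Pg^*(P^\top z)$, where $g^*$ and the joint law of $(x_0,P^\top z)$ do not depend on $d$ or $P$. The estimate $(I-PP^\top)z/\sigma$ shows that the Bayes risk is at most $d_0$.

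Two-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). Apply this to the activation $\phi(t)-\phi(t-1)$. We obtain a ReLU network $g$, of some width $K_0$, with $(\alpha/\sigma)^2\mathbb E\|g-g^*\|^2\le\delta$.

*Part 1.* Take $f=Pg(P^\top z)$. Its excess risk is at most $\delta$. We have $\Lambda_V\le\mathbb E\|h\|^2$, and $\Lambda_W\le4\|V\|_F^2$ by (9). The second-moment matrix of the residual has norm at most $\mathbb E\|g-x_0\|^2$. None of these bounds depends on $d$ or $P$, so Lemma D.1 gives the claim.

*Part 2.* We implement $\hat\epsilon=z/\sigma-(\alpha/\sigma)f$. The second term uses the $K_0$ units above, and the residual is $(\alpha/\sigma)(x-f)$. The first term uses local units $\phi(\pm z_i/\sigma)$, whose outgoing weights are the corresponding signed coordinate vectors. Each output reads only the local units of its own patch. Each sign group therefore has $\Lambda_V\le2m/\sigma^2$, and $\Lambda_W\le4$ by (9). Lemma D.1 gives sharpness $O(\sqrt m)$, uniformly in $d$ and $P$.

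*Part 3.* Apply Theorem 5.1 with output dimension $d$ and $\lambda=\lambda_0\sqrt m$, padding with inactive units if $K<\lambda^2$. For $K=o(d^{3/2}/\log d)$, we have $(\lambda K\ell)^{2/3}=o(d)$. □
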